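# How many function evaluations does a box-constrained underdetermined system need?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Underdetermined nonlinear systems; Bound constraints; Derivative-free methods; Evaluation complexity; Kantorovich conditions

**Abstract.** A finite-difference Jacobian in $n$ unknowns costs $n$ function evaluations. We study what fraction of this cost is needed to solve a box-constrained system with few equations, starting from the center of the box. Under Kantorovich conditions with step length $t$ and Lipschitz constant $L$, and when $t$ and $h=Lt$ are small, the worst-case fraction for randomized methods is determined within a factor $2+o(1)$. It is asymptotically $t^2$ for affine and nearly affine systems, and asymptotically $2h$ when $L\ge12t$. For deterministic methods the fraction is essentially at least one.

## 1. Introduction

The problem studied here is to solve

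$$F(x)=0,\qquad x\in\Omega=[-1,1]^n,\tag{1}$$

where $F:\Omega\to\mathbb R^m$ is continuously differentiable, $m$ is small compared with $n$, and only values of $F$ are available. The initial point is $x_0=0$. Every box centered at the initial point takes this form after scaling the variables.

Echebest, Schuverdt and Vignau [8] solve (1) by a Broyden method, BCDF-QNB, whose first matrix is computed by finite differences. This matrix can account for almost all of the work: their Problem 17, with $n=300$, is solved in 303 evaluations. Yet only $m$ equations have to be satisfied. For an affine system without bounds, $m$ random directions almost surely span a solution. That solution is typically far away, so it may violate the bounds, and for nonlinear $F$ it may lie where the linear model is useless. We therefore ask how many of the $n$ evaluations are forced by the bounds and the nonlinearity.

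For an $m\times n$ matrix $A$ of rank $m$, let $\|y\|_A=\min\{\|d\|_\infty:Ad=y\}$. The unit ball of this norm is $A\Omega$. Given $t>0$ and $L\ge0$, let $\mathcal K(t,L)$ be the class of functions $F$ for which $A=J(0)$ has rank $m$ and

$$\|F(0)\|_A\le t,\qquad \|(J(x)-J(x'))d\|_A\le L\|x-x'\|_\infty\|d\|_\infty\tag{2}$$

for all $x,x'\in\Omega$ and $d\in\mathbb R^n$. These are affine-invariant Kantorovich conditions in the norm of the box, and $h=Lt$ is the Kantorovich number. The class $\mathcal K(t,0)$ consists of the full-rank affine systems with a solution in $t\Omega$.

A *method* knows $n,m,t,L$, works in exact arithmetic, and chooses evaluation points in $\Omega$ by measurable rules, adaptively and possibly at random. Only evaluations of $F$ are counted. Define

$$\Phi=\min_{0<r\le1}\Big(\frac tr+\frac{Lr}2\Big)^2=\begin{cases}(t+L/2)^2,&L\le2t,\\ 2Lt,&L\ge2t.\end{cases}\tag{3}$$

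We prove the following. Here $o(1)$ refers to $\Phi\to0$, and $m/n$ must be sufficiently small in terms of $t$ and $L$.

- Every method needs $(1-o(1))\Phi n$ evaluations in the worst case to make the residual small.
- A randomized Newton method reaches $\|F(x)\|_A\le\epsilon$, with high probability, in $(2+o(1))\Phi n+\log_2(t/\epsilon)$ evaluations.
- The factor $2$ can be replaced by $1$ if $L/t\to0$ or if $L\ge12t$.

Thus the leading cost is $t^2n$ when the bounds are the main obstacle, and $2hn$ when the nonlinearity is. The two test problems with $n=300$ in [8] have $m=n/2$ and lie outside this regime.

Newton methods for underdetermined systems in arbitrary norms, with exact Jacobians, are analyzed by Polyak and Tremba [13]. Random-direction and random-subspace derivative-free methods appear in [6,7,11]. Their best general bounds are of order $n\epsilon^{-2}$, for unconstrained stationarity. The probability that a random subspace meets a target set is studied in [5].

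The closest complexity results known to us are those of Xia and Yuan [16] and of Peng, Tang and Jia [12], on unconstrained minimization from exact values. The latter obtain matching orders below the dimension under a bound on the curvature trace, and separate randomized from deterministic methods. For one unconstrained equation in the Euclidean norm, the order $hn$ is what [11,12] would lead one to expect. Our results treat systems and bounds, and identify the leading constant.

The randomized lower bounds for exact values in [12,16] use rotational symmetry. Here a Gaussian gradient would lose the factor $(\mathbb E|N(0,1)|)^2=2/\pi$. We use gradients close to sign vectors instead, and adapt the Fourier and Brascamp–Lieb argument that Ball [2] used for sections of cubes. Our algorithm borrows from discrepancy theory [3,10] the idea of a Gaussian walk whose coordinates are frozen near the boundary.

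Section 2 presents the procedure for the linear subproblem. Section 3 defines the Newton method and counts its evaluations. The lower bounds are proved in Section 4, and Section 5 contains the conclusions.

**Notation**

- $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_p$ the $\ell_p$ norm and $\|\cdot\|_F$ the Frobenius norm.
- $J(x)$ is the Jacobian of $F$ at $x$.
- A Gaussian vector or matrix has independent $N(0,1)$ entries.
- $\varphi_C$ is the density of $N(0,C)$.

## 2. The linear subproblem

We show that $Bd=b$, $d\in\Omega$, can be solved from about $\mu^2n$ products $Bv$ when $\|b\|_B\le\mu$.

Two standard facts will be used repeatedly. First, a 1-Lipschitz function of a Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$ [4]. Second, for compact convex sets $X,Z$ and $\alpha,\alpha'\ge0$, comparison of support functions gives

$$(\alpha+\alpha')Z\subset X+\alpha'Z\quad\Longrightarrow\quad\alpha Z\subset X.\tag{4}$$

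**Lemma 1.** *Let $0<\nu\le1/2$, $s=2\sqrt{\ln(1/\nu)}$ and $1\le m\le\nu^2n$. Let $B$ be a fixed $m\times n$ matrix, let $G$ be an $n\times\ell$ Gaussian matrix, and put*

$$\mathcal C(G)=\{c:\|c\|\le1,\ \|Gc\|_\infty\le2s\}.$$

*With probability at least $1-6e^{-\nu^2n/2}$, every $v$ with $\|v\|\le\sqrt\ell-7\nu\sqrt n$ and $\|v\|_\infty\le s$ satisfies $Bv\in BG\,\mathcal C(G)$.*

**Proof.** Put $R=\sqrt\ell-7\nu\sqrt n$ and $Z=\ker B\cap s\Omega$, and let $\psi$ be the support function of $Z$. Gordon's min–max theorem ([9]; [15, Theorem 3]) states, for any continuous $\psi$, that

$$\mathbb P\Big(\min_{\|w\|=1}\big[\|G^Tw\|+\psi(w)\big]<R\Big)\le2\,\mathbb P\Big(\min_{\|w\|=1}\big[\|g\|+\langle g',w\rangle+\psi(w)\big]\le R\Big),$$

where $g\in\mathbb R^\ell$ and $g'\in\mathbb R^n$ are independent Gaussian vectors. Let $\Pi$ be the orthogonal projection onto $\ker B$. Since $Z=-Z$, the minimum on the right is at least

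$$\|g\|-\|(I-\Pi)g'\|-\operatorname{dist}(\Pi g',Z).\tag{5}$$

We have $\mathbb E\|g\|\ge\sqrt\ell-1\ge\sqrt\ell-\nu\sqrt n$ and $\mathbb E\|(I-\Pi)g'\|\le\nu\sqrt n$. Šidák's inequality [14] for centered normal vectors gives

$$\mathbb P(\Pi g'\in Z)\ge\prod_i\mathbb P(|(\Pi g')_i|\le s)\ge(1-\nu^2)^n\ge e^{-2\nu^2n}.$$

By concentration, this forces $\mathbb E\operatorname{dist}(\Pi g',Z)\le2\nu\sqrt n$. Allowing each term of (5) a deviation $\nu\sqrt n$, we find that (5) exceeds $R$ with probability at least $1-3e^{-\nu^2n/2}$.

Hence, with the stated probability, the convex set $\{Gc:\|c\|\le1\}+Z$ contains the ball of radius $R$. Writing $v=Gc+y$ with $y\in Z$ gives $Bv=BGc$ and $\|Gc\|_\infty\le2s$. □

A single Gaussian step that fits in the box leaves most coordinates far from their bounds. To use the remaining room, we take many short steps and slow down each coordinate that approaches a bound.

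Given $0<\gamma\le1/100$ and a small $\mu>0$, set

$$\Lambda=\ln(1/\mu),\qquad\nu=\mu/\Lambda,\qquad s=2\sqrt{\ln(1/\nu)},\qquad\rho=\gamma/(2s).$$

Let $S_j$ be a scalar random walk from $0$ with independent $N(0,\rho^2)$ increments, and let $T$ be the first $j$ with $|S_j|>1-2\gamma$. Define the deterministic quantities

$$p_j=\mathbb P(T\ge j),\qquad N=\max\{j:p_j\ge\gamma\},\qquad P=\rho^2\sum_{j=1}^Np_j,$$

$$\alpha_j=\frac{\rho^2p_j}P,\qquad \ell_j=\Big\lceil\Big((1+\gamma)^2\frac{\rho\mu\sqrt{p_jn}}{P}+7\nu\sqrt n\Big)^2\Big\rceil.$$

Note that $\sum_{j\le N}\alpha_j=1$.

**Algorithm 1.** Linear subproblem

Given $\gamma$, $\mu$, $b$ and $0\le\eta\le\gamma\mu$, set $d=0$ and $\mathcal I=\{1,\dots,n\}$. For $j=1,\dots,N$:

- **Step 1.** Let $D_j$ be diagonal, with entries $1$ on $\mathcal I$ and $1/N$ elsewhere. Draw an independent $n\times\ell_j$ Gaussian matrix $G_j$.
- **Step 2.** Using one approximate product with $B$ per column, compute $Y_j$ such that $\|(Y_j-BD_jG_j)c\|_B\le\alpha_j\eta/\rho$ whenever $\|c\|\le1$.
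- **Step 3.** Find $c_j\in\mathcal C(G_j)$ with $\rho Y_jc_j=\alpha_jb$. If there is none, stop with failure.
- **Step 4.** Set $d\leftarrow d+\rho D_jG_jc_j$. Remove from $\mathcal I$ every $i$ with $|d_i|>1-2\gamma$.

Step 3 is a convex feasibility problem. Any of its solutions may be taken.

**Proposition 1.** *For each $\gamma\in(0,1/100]$ there is $\bar\mu>0$ with the following property. Suppose that $\mu\le\bar\mu$, that $1\le m\le\nu^2n$, and that $B$ has rank $m$ with $\|b\|_B\le\mu$. Then Algorithm 1 uses at most $(1+12\gamma)\mu^2n$ products. With probability at least $1-7Ne^{-\nu^2n/2}$, it returns $d\in\Omega$ with $\|Bd-b\|_B\le\eta$.*

**Proof.** Constants in $O(\cdot)$ depend only on $\gamma$, and $\mu$ is taken small in terms of $\gamma$.

(a) *The output.* A coordinate moves by at most $\gamma$ per iteration while it is in $\mathcal I$. It therefore leaves $\mathcal I$ with modulus at most $1-\gamma$, and afterwards moves by at most $N\cdot\gamma/N$ in total. Thus $d\in\Omega$. If no failure occurs, summing the errors of Step 2 gives $\|Bd-b\|_B\le\eta$.

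(b) *The count.* For $j\ge2$ we have $p_j\le\mathbb P(|S_{j-1}|\le1)\le1/(\rho\sqrt{j-1})$. Hence $N\le1+(\gamma\rho)^{-2}=O(\Lambda)$. By optional stopping,

$$P=\rho^2\,\mathbb E\min(T,N)=\mathbb ES_{\min(T,N)}^2\ge(1-2\gamma)^2(1-p_{N+1})\ge1-5\gamma.$$

Using $(x+y)^2\le(1+\gamma)x^2+(1+1/\gamma)y^2$ and $\nu^2n\ge1$, we obtain

$$k:=\sum_j\ell_j\le\frac{(1+\gamma)^5\mu^2n}{P}+O(N\nu^2n)\le(1+12\gamma)\mu^2n.$$

(c) *The set $\mathcal I$ is evenly spread.* Regard all the $G_j$ as drawn in advance. For $c=(c_1,\dots,c_N)$ with all $\|c_l\|\le1$, let

$$\mathcal I_j(c)=\Big\{i:\Big|\rho\sum_{l\le q}(G_lc_l)_i\Big|\le1-2\gamma\ \text{ for all }q<j\Big\}.$$

The set $\mathcal I$ at the start of iteration $j$ has this form. For fixed $c$, the events $i\in\mathcal I_j(c)$ are independent and have a common probability $p_j(c)$. By Anderson's inequality [1], adding independent noise to a centered normal vector cannot increase the probability of a symmetric convex set. Therefore $p_j(c)\ge p_j$.

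We claim that, with probability at least $1-e^{-\mu n/2}$,

$$\Big|\#\{i\in\mathcal I_j(c):|w_i|>u\}-p_j(c)\,\#\{i:|w_i|>u\}\Big|\le\sqrt\mu\,n\tag{6}$$

for all $j$, $c$, $w=B^T\lambda$ and $u\in\mathbb R$ simultaneously.

For fixed matrices and fixed $j$, the first set in (6) is determined by the signs of at most $2nN$ affine functions of $(c,\lambda,u)$. There are $k+m+1\le2\mu^2n$ variables. A family of $M$ affine functions of $q\le M$ variables has at most $(2eM/q)^q$ sign patterns, so at most $\exp(O(\mu^2\Lambda n))$ sets occur. Symmetrization and the maximal inequality for finitely many Rademacher sums [4] bound the expected supremum of the left side of (6) by $O(\mu\sqrt\Lambda\,n)\le\sqrt\mu\,n/2$. Changing one row of $[G_1\ \cdots\ G_N]$ changes this supremum by at most $1$. The bounded differences inequality [4] now proves the claim.

(d) *Step 3 is feasible.* The matrix $D_j$ depends only on earlier iterations, so Lemma 1 applies conditionally to $BD_j$ and $G_j$. Assume that its conclusion holds at every iteration reached, and that (6) holds. The excluded probability is at most $7Ne^{-\nu^2n/2}$.

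Fix an iteration $j$ and write $p=p_j(c)\ge p_j\ge\gamma$. Taking $u<0$ in (6) gives $|\mathcal I|\le(p+\sqrt\mu)n$. For $w=B^T\lambda$ and $n_u=\#\{i:|w_i|>u\}$, (6) also gives

$$p\,n_u\le\#\{i\in\mathcal I:|w_i|>u\}+\min(n_u,\sqrt\mu\,n).$$

Integration over $u>0$ yields

$$p\|w\|_1\le\sum_{i\in\mathcal I}|w_i|+\max\{\langle w,z\rangle:z\in\Omega,\ \|z\|_1\le\sqrt\mu\,n\}.$$

This is an inequality between support functions of $\lambda$. It shows that each $b'\in(1+\gamma)\mu B\Omega$ equals $Bz$ for some

$$z=\frac{(1+\gamma)\mu}p(z'+z''),\qquad z',z''\in\Omega,\quad\operatorname{supp}z'\subset\mathcal I,\quad\|z''\|_1\le\sqrt\mu\,n.$$

Put $v=\alpha_jD_j^{-1}z/\rho$. Since $\|z''\|^2\le\sqrt\mu\,n$ and $N=O(\Lambda)$,

$$\|v\|\le(1+\gamma)\frac{\alpha_j\mu}\rho\sqrt{\frac n{p_j}}\Big(1+\frac{(N+1)\mu^{1/4}}{\sqrt\gamma}\Big)\le\sqrt{\ell_j}-7\nu\sqrt n,$$

$$\|v\|_\infty\le(1+\gamma)(N+1)\rho\mu/P\le s.$$

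Lemma 1 and Step 2 therefore give

$$(1+\gamma)\alpha_j\mu B\Omega\subset\rho BD_jG_j\,\mathcal C(G_j)\subset\rho Y_j\,\mathcal C(G_j)+\gamma\alpha_j\mu B\Omega.$$

By (4), $\alpha_jb\in\rho Y_j\,\mathcal C(G_j)$. □

## 3. A randomized derivative-free Newton method

A Newton step confined to a box of radius $r$ costs about $(t/r)^2n$ evaluations and leaves a residual of at most about $Lr^2/2$. Summing the costs for the radii $r,r\theta,r\theta^2,\dots$ leads to

$$\Psi=\inf\Big\{\frac{t^2}{r^2}+\frac{L^2r^2}{4\theta^2(1-\theta^2)}:\ 0<\theta\le2^{-1/2},\ 0<r\le1-\theta\Big\}.\tag{7}$$

**Proposition 2.** *We have $\Psi\le2\Phi$. If $L\ge12t$, then $\Psi=\Phi=2Lt$. If $L=0$, then $\Psi=\Phi=t^2$, and $\Psi/\Phi\to1$ as $L/t\to0$.*

**Proof.** The expression in (7) is at least $t^2/r^2+L^2r^2\ge2Lt$. Equality holds for $\theta=2^{-1/2}$ and $r=\sqrt{t/L}$, which is admissible if $L\ge12t$. The last assertion follows from $\Psi\ge t^2$ by taking $r=1-\theta$ with $\theta$ small.

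For $q=L/t\le12$, take $r=1-\theta$ with $\theta=\frac14,\frac12,\frac23$. This bounds $\Psi/t^2$ by

$$\tfrac{16}9+\tfrac{12}5q^2,\qquad4+\tfrac13q^2,\qquad9+\tfrac9{80}q^2.$$

These are at most $2\Phi/t^2$ on $[0,1]$, $[1,10]$ and $[10,12]$, respectively. □

For $L>0$, choose $r,\theta$ so that the expression in (7) is at most $(1+\gamma)\Psi$. Set

$$r_j=r\theta^j,\qquad t_0=t,\qquad t_{j+1}=(1+\gamma)\frac{Lr_j^2}2,\qquad\mu_j=(1+\gamma)\frac{t_j}{r_j}.$$

Put $\nu_*=\sqrt{\gamma\Psi}/14$ and $s_*=2\sqrt{\ln(1/\nu_*)}$. Since $r_j\to0$ and $t_j/r_j\to0$, there is a first index $j_*$ with

$$2s_*Lr_{j_*}\le\nu_*,\qquad s_*t_{j_*}\le\nu_*r_{j_*},\qquad t_{j_*}\le t.\tag{8}$$

This index does not depend on $m$ or $n$.

**Algorithm 2.** Randomized Newton method

If $L=0$, return the output of Algorithm 1 with $B=A$, $b=-F(0)$, $\mu=t$ and $\eta=0$. Otherwise:

- **Step 1.** For $j=0,\dots,j_*-1$, apply Algorithm 1 with $B=r_jJ(x_j)$, $b=-F(x_j)$, $\mu=\mu_j$ and $\eta=\gamma\min(\mu_j,Lr_j/4)$. Set $x_{j+1}=x_j+r_jd$.
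- **Step 2.** Draw an $n\times\lceil\gamma\Psi n\rceil$ Gaussian matrix $G$, and define $\mathcal C(G)$ using $s_*$. Compute $Y$ such that $\|(Y-J(x_{j_*})G)c\|_A\le\nu_*$ whenever $\|c\|\le1$.
- **Step 3.** For $j\ge j_*$, find the least $\lambda\ge0$ for which $Yc=-F(x_j)$ has a solution $c\in\lambda\,\mathcal C(G)$. Set $x_{j+1}=x_j+Gc$.

Each product is a forward difference and costs one evaluation. By (2),

$$\big\|\big(F(x+\delta v)-F(x)\big)/\delta-J(x)v\big\|_A\le L\delta\|v\|_\infty^2/2.$$

The base points are interior to $\Omega$. In view of (9) below, a step $\delta$ that stays in $\Omega$ and meets the required tolerance can be chosen from known quantities.

**Theorem 1.** *For each $\gamma\in(0,1/100]$ there is $\Phi_0>0$ such that, whenever $\Phi\le\Phi_0$, the following holds for some $c_0=c_0(\gamma,t,L)>0$. Let $1\le m\le c_0n$ and $F\in\mathcal K(t,L)$. With probability at least $1-e^{-c_0n}$, Algorithm 2 stays in $\Omega$, converges to a solution of (1), and for every $\epsilon\in(0,t]$ reaches $\|F(x)\|_A\le\epsilon$ within*

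$$(1+20\gamma)\Psi n+\log_2(t/\epsilon)$$

*evaluations. If $L=0$, the solution is exact and the logarithmic term is absent.*

**Proof.** The case $L=0$ follows from Proposition 1, so let $L>0$. The definitions give

$$\sum_j\mu_j^2\le(1+\gamma)^5\Psi,\qquad\frac{Lr}{1-\theta}\le4\sqrt{(1+\gamma)\Psi}.$$

Since $\Psi\le2\Phi$, we can choose $\Phi_0$ so that all $\mu_j\le\bar\mu$, $Lr/(1-\theta)\le\gamma/2$ and $\Psi\le1$. By (2) and (4),

$$(1-\gamma/2)A\Omega\subset J(x)\Omega\subset(1+\gamma/2)A\Omega\qquad\text{if }\|x\|_\infty\le r/(1-\theta).\tag{9}$$

For small $c_0$, the restrictions on $m$ in Proposition 1 and Lemma 1 hold in all $j_*+1$ applications below. Since $n\ge1/c_0$, their failure probabilities then sum to at most $e^{-c_0n}$.

In Step 1, suppose that $\|F(x_j)\|_A\le t_j$. Then $\|b\|_B\le\mu_j$ by (9), so Proposition 1 applies. It gives $\|x_{j+1}-x_j\|_\infty\le r_j$ and

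$$\|F(x_{j+1})\|_A\le2r_j\eta+Lr_j^2/2\le t_{j+1}.$$

As $\sum_jr_j=r/(1-\theta)\le1$, the induction continues up to $j_*$, and $x_{j_*}+r_{j_*}\Omega\subset\Omega$.

In Step 2, Lemma 1 applies to every $v\in7\nu_*\Omega$. Hence $7\nu_*J(x_{j_*})\Omega\subset J(x_{j_*})G\,\mathcal C(G)$. By (9) and (4), $4\nu_*A\Omega\subset Y\mathcal C(G)$. In Step 3 we therefore have

$$\lambda\le\frac{\|F(x_j)\|_A}{4\nu_*},\qquad\|x_{j+1}-x_j\|_\infty\le2s_*\lambda.$$

Suppose that the residual has been halved at each previous iteration of Step 3. Then the steps up to and including the current one have total length at most $s_*t_{j_*}/\nu_*\le r_{j_*}$. By (2) and (8),

$$\|F(x_{j+1})\|_A\le\nu_*\lambda+2s_*Lr_{j_*}\lambda\le\tfrac12\|F(x_j)\|_A.$$

By induction, the iterates remain in $\Omega$ and converge to a solution.

The number of evaluations needed for accuracy $\epsilon$ is at most

$$(1+12\gamma)(1+\gamma)^5\Psi n+\gamma\Psi n+j_*+3+\log_2(t/\epsilon).$$

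For small $c_0$ we have $j_*+3\le\gamma\Psi n$, and the stated bound follows. □

**Remark 1.** For affine systems, Proposition 1 makes the restriction on the number of equations explicit: $m\le t^2n/\ln^2(1/t)$ suffices, with the success probability given there.

## 4. Lower bounds

Put $n'=n-m+1$. All examples in this section have the form

$$F(x)=\big(F_1(x_1,\dots,x_{n'}),\ x_{n'+1},\dots,x_n\big).\tag{10}$$

For such a function, $\|y\|_A=\max\{|y_1|/\|\nabla F_1(0)\|_1,\ |y_2|,\dots,|y_m|\}$.

### 4.1. Deterministic methods

The usual resisting-oracle argument shows that the initial cost of BCDF-QNB is essentially unavoidable without randomization.

**Proposition 3.** *For every deterministic method there is $F\in\mathcal K(t,0)$ such that $\|F(x)\|_A\ge t$ at its first $n-m$ evaluation points.*

**Proof.** Run the method on (10) with $F_1\equiv t$. Choose $a\in\mathbb R^{n'}$ with $\|a\|_1=1$, orthogonal to the projections onto $\mathbb R^{n'}$ of the first $n'-1$ points. Then $F_1=t-\langle a,\cdot\rangle$ gives the same answers. □

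### 4.2. Adaptive measurements of a perturbed sign vector

In this subsection $\zeta$ is a vector of independent uniform signs, $g$ is an independent Gaussian vector, and $\sigma>0$. When $\sigma$ is small, one exact measurement of $\zeta+\sigma g$ can reveal many signs, for instance by using the weights $1,2,4,\dots$. We show that this advantage over a Gaussian vector is confined to few coordinates.

For a set $H$ of indices, let $\zeta^H$ agree with $\zeta$ on $H$ and vanish elsewhere. Let $D_H$ be diagonal, with entries $\sigma^2$ on $H$ and $1+\sigma^2$ elsewhere.

**Lemma 2.** *If $C\succeq\sigma^2I$ and $\tau\ge1$, then for every matrix $W$ of compatible size and every $z$,*

$$\mathbb E\,\varphi_{\tau C}(z-W^T\zeta)\le e^{\|W\|_F^2/(2\sigma^2)}\,\varphi_{\tau(C+W^TW)}(z).$$

**Proof.** Put $C'=C+W^TW$ and $\lambda=(\tau C')^{-1}z$. Apply the inequality

$$-\tfrac12x^T(\tau C)^{-1}x\le-\langle\lambda,x\rangle+\tfrac\tau2\lambda^TC\lambda$$

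to $x=z-W^T\zeta$, and use $\mathbb Ee^{\langle W\lambda,\zeta\rangle}\le e^{\tau\|W\lambda\|^2/2}$. The mean of the exponential factor in the density is then at most $\exp(-\frac12z^T(\tau C')^{-1}z)$. Finally, $\det C'/\det C\le\exp(\|W\|_F^2/\sigma^2)$. □

**Lemma 3.** *For fixed $\sigma$ there is a nondecreasing function $\omega\ge1$, with $\omega(\delta)\to1$ as $\delta\to0$, that has the following property. Let $U$ have $k$ orthonormal columns, and suppose that its rows outside $H$ have squared norm at most $\delta$. Then the density $f$ of $U^T(\zeta-\zeta^H+\sigma g)$ satisfies $f\le\omega(\delta)^k\varphi_C$ everywhere, where $C=U^TD_HU$.*

**Proof.** Let $\chi(y)=\sup_{x\in\mathbb R}e^{-x^2/2}|\cosh(x+\mathrm iy)|$. We have $|\cosh(x+\mathrm iy)|^2=\cosh^2x-\sin^2y$. Moreover, $e^{-x^2}\cosh^2x$ is at most $1$, and is bounded away from $1$ outside any neighborhood of $0$. It follows that

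$$\chi\le1,\qquad\chi(y)=1-y^2/2+o(y^2)\quad(y\to0).\tag{11}$$

Apply Fourier inversion to $e^{\langle\lambda,\cdot\rangle}f$ at the point $z$, with $\lambda=C^{-1}z$. Bounding the transform by its modulus gives

$$f(z)\le\frac{e^{-z^TC^{-1}z/2}}{(2\pi)^k}\int_{\mathbb R^k}\prod_ie^{-\sigma^2(U\xi)_i^2/2}\prod_{i\notin H}\chi((U\xi)_i)\,d\xi.\tag{12}$$

Discard the zero rows of $U$. For each remaining row, viewed as a column vector $v_i$, write $\sqrt{(D_H)_{ii}}\,C^{-1/2}v_i=\sqrt{c_i}\,w_i$ with $\|w_i\|=1$. Then $\sum c_iw_iw_i^T=I$ and $\sum c_i=k$. Also $c_i\le(1+\sigma^2)\delta/\sigma^2$ for $i\notin H$.

After the substitution $\xi=C^{-1/2}\xi'$, the integrand in (12) becomes $\prod_if_i(\langle w_i,\xi'\rangle)^{c_i}$. Here $f_i(x)=e^{-x^2/2}$ for $i\in H$, and otherwise

$$f_i(x)=\exp\Big(-\frac{\sigma^2x^2}{2(1+\sigma^2)}\Big)\,\chi\Big(x\sqrt{\frac{c_i}{1+\sigma^2}}\Big)^{1/c_i}.$$

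By (11) and dominated convergence, the integral of this function tends to $\sqrt{2\pi}$ as $c_i\to0$. Thus $\int f_i\le\omega(\delta)\sqrt{2\pi}$ for all $i$, with $\omega$ as required.

Under the condition $\sum c_iw_iw_i^T=I$, the geometric Brascamp–Lieb inequality [2] states that

$$\int\prod_if_i(\langle w_i,\xi'\rangle)^{c_i}d\xi'\le\prod_i\Big(\int f_i\Big)^{c_i}.$$

Hence the integral in (12) is at most $(\det C)^{-1/2}(2\pi)^{k/2}\omega(\delta)^k$. □

**Proposition 4.** *Let $0<\beta<1$, $\sigma^2=\beta/2$ and $a=\zeta+\sigma g$. There is $K=K(\beta)$ with the following property, in every dimension. Let $u_1,\dots,u_k$ be orthonormal, with each $u_j$ a measurable function of the earlier answers $y_l=\langle u_l,a\rangle$, $l<j$. Then, with probability at least $1-Ke^{-k/K}$,*

$$\langle a,x\rangle\le(1+\beta)\sqrt k\,\|x\|+Kk^{3/4}\|x\|_4\quad\text{for all }x\in\operatorname{span}(u_1,\dots,u_k).\tag{13}$$

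**Proof.** Write $U_j=[u_1\ \cdots\ u_j]$ and $U=U_k$. Given $\zeta$, the variables $\langle u_j,g\rangle$ are independent standard normals. The conditional density of $y$ is therefore $\varphi_{\sigma^2I}(y-U^T\zeta)$, where $U=U(y)$.

(a) *A comparison measure.* Fix $\delta>0$ and $\tau=1+\beta/4$. Let $H_j$ index the rows of $U_j$ with squared norm greater than $\delta$, and let $H_0=\emptyset$. These sets increase with $j$, and both $U_j$ and $H_j$ depend only on $y_1,\dots,y_{j-1}$. Define

$$q_j(H)=\varphi_{\tau U_j^TD_HU_j}\big(y_{\le j}-U_j^T\zeta^H\big),\qquad q_0=1.$$

We claim that

$$\mathbb E_\zeta\int e^{-\delta|H_j|/(2\sigma^2)}q_j(H_j)\,dy_1\cdots dy_j\le1.\tag{14}$$

Integrating over $y_j$ takes a Gaussian marginal and turns $q_j(H_j)$ into $q_{j-1}(H_j)$. Now fix $y_1,\dots,y_{j-1}$ and average over the signs indexed by $H_j\setminus H_{j-1}$. The corresponding rows of $U_{j-1}$ have squared norm at most $\delta$. By Lemma 2, the average is at most

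$$e^{\delta|H_j\setminus H_{j-1}|/(2\sigma^2)}\,q_{j-1}(H_{j-1}).$$

This proves (14) by induction.

(b) *An exponential moment.* Put

$$H=H_k,\qquad C=U^TD_HU,\qquad z=y-U^T\zeta^H,\qquad Q=z^TC^{-1}z.$$

For fixed $y$, none of these depends on the signs outside $H$. By Lemma 3, the average of the true conditional density over those signs is at most

$$\omega(\delta)^k\varphi_C(z)=\omega(\delta)^k\tau^{k/2}e^{-(1-1/\tau)Q/2}q_k(H).$$

Together with (14), this gives

$$\mathbb E\exp\Big(\frac{(1-1/\tau)Q}2-\frac{\delta|H|}{2\sigma^2}\Big)\le\omega(\delta)^k\tau^{k/2}.$$

Set $\eta=(1-1/\tau)\beta/24$, and choose $\delta_0$ with $\ln\omega(\delta_0)\le\eta$. For each fixed $\delta\le\delta_0$, Markov's inequality shows that

$$(1-1/\tau)Q\le k\ln\tau+4\eta k+\delta|H|/\sigma^2\tag{15}$$

with probability at least $1-e^{-\eta k}$.

(c) *Choice of the threshold.* Let $M=\lceil1/(\eta\sigma^2)\rceil$. With probability at least $1-Me^{-\eta k}$, (15) holds for all the thresholds $\delta=2^{-l}\delta_0$, $0\le l<M$.

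The thresholds below any given positive number sum to at most twice that number, and the squared row norms of $U$ sum to $k$. Hence the $M$ values of $\delta|H|$ sum to at most $2k$, and one of them is at most $2k/M$. For that threshold, (15) and $\ln\tau\le\tau-1$ give

$$Q\le(1+\beta/2)k,\qquad|H|\le2^Mk/\delta_0.$$

Finally, let $x=U\xi$. Since $C\preceq(1+\sigma^2)I$,

$$\langle a,x\rangle=\langle z,\xi\rangle+\langle\zeta^H,x\rangle\le\sqrt{Q(1+\sigma^2)}\,\|x\|+|H|^{3/4}\|x\|_4.$$

This proves (13). □

### 4.3. Randomized methods

**Theorem 2.** *For each $\gamma\in(0,1)$ there is $\Phi_0>0$ such that, whenever $\Phi\le\Phi_0$, the following holds for some $c_0=c_0(\gamma,t,L)>0$. Let $1\le m\le c_0n$. For every randomized method that makes at most $(1-\gamma)\Phi n$ evaluations, there is $F\in\mathcal K(t,L)$ such that, with probability at least $1-e^{-c_0n}$, all evaluated points satisfy $\|F(x)\|_A\ge\gamma t/32$.*

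**Proof.** Let $\beta=\gamma/16$, $k=\lfloor(1-\gamma)\Phi n\rfloor$ and $\kappa=k/n'$. If $c_0\le\gamma/2$, then $\kappa\le(1-8\beta)\Phi$. Consequently

$$(1+\beta)\sqrt\kappa\le(1-3\beta)\sqrt\Phi.\tag{16}$$

Draw $a\in\mathbb R^{n'}$ as in Proposition 4. For $x\in[-1,1]^{n'}$, write $X_p=(n')^{-1/p}\|x\|_p\le1$. Define $F$ by (10), with

$$F_1(x)=(1-\beta)\big(t+L\psi(x)\big)-\frac{\langle a,x\rangle}{n'},\qquad\psi(x)=\frac{1-\beta}2X_2^2+\frac\beta6X_4^2.$$

For $x\ne0$, the second derivative of $\frac12\|x\|_4^2$ in the direction $d$ is

$$\frac{3\sum x_i^2d_i^2}{\|x\|_4^2}-\frac{2(\sum x_i^3d_i)^2}{\|x\|_4^6}\in\big[0,\ 3\|d\|_4^2\big].$$

Thus $|\langle\nabla\psi(x)-\nabla\psi(x'),d\rangle|\le\|x-x'\|_\infty\|d\|_\infty$, and $\nabla\psi(0)=0$.

The norm $\|a\|_1$ is distributed as $\sum|1+\sigma g_i|$, whose mean lies in $[n',\sqrt2\,n']$. By concentration,

$$(1-\beta)n'\le\|a\|_1\le2n'\tag{17}$$

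except with probability exponentially small in $n'$. Under (17) we have $F\in\mathcal K(t,L)$ and $\|F(x)\|_A\ge|F_1(x)|/2$.

Fix the random seed of the method. An evaluation reveals only $\langle a,x\rangle$. After orthogonalizing the queries, and adding further ones if necessary, Proposition 4 applies. On the event (13), every evaluated point satisfies

$$F_1(x)\ge2\beta t+\Big[(1-3\beta)\Big(t+\frac{LX_2^2}2\Big)-(1+\beta)\sqrt\kappa\,X_2\Big]+\Big[\frac{\beta LX_4^2}8-K\kappa^{3/4}X_4\Big].$$

By (3), $t+LX_2^2/2\ge\sqrt\Phi\,X_2$. The first bracket is therefore nonnegative by (16). For the second bracket there are two cases.

(a) If $L\le2t$, then $\sqrt\Phi\le2t$. Since $X_4\le1$, the bracket is at least $-K\Phi^{3/4}\ge-2K\Phi^{1/4}t$.

(b) If $L\ge2t$, minimizing over $X_4$ shows that the bracket is at least $-2K^2\Phi^{3/2}/(\beta L)=-4K^2\Phi^{1/2}t/\beta$.

In both cases the bracket is at least $-\beta t$ when $\Phi_0$ is small. Hence $F_1(x)\ge\beta t$ and $\|F(x)\|_A\ge\gamma t/32$.

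For every seed, the probability that (13) fails, conditional on (17), is exponentially small in $n$. Averaging over the seed gives a fixed $a$ satisfying (17) with the same bound. This bound is at most $e^{-c_0n}$ for small $c_0$, since $n\ge1/c_0$. □

## 5. Conclusions

For systems in $\mathcal K(t,L)$ with small $\Phi$ and sufficiently few equations, a deterministic method must in the worst case pay for almost a whole finite-difference Jacobian. A randomized method pays a fraction of it, lying between $(1-o(1))\Phi$ and $(1+o(1))\Psi$, and then at most one evaluation for each further bit of accuracy. The two bounds agree for affine and nearly affine systems, where the fraction is $t^2$, and for $L\ge12t$, where it is twice the Kantorovich number.

For a fixed ratio $L/t\in(0,12)$ we have determined the fraction only within a factor $2+o(1)$. The leading constant also remains open when $\Phi$ is not small, or when $m$ is comparable to $\Phi n$. The results are asymptotic, Algorithm 2 requires $t$ and $L$ as inputs, and we have not tested it numerically.
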